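# ON THE EXACT RANGE OF STRONG CONVERGENCE FOR TWO LINEAR NONEXPANSIVE MAPPINGS IN REFLEXIVE STRICTLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jhade and Saluja proved strong convergence of a two-step iteration, with parameters in $[\varepsilon,1-\varepsilon]$, for two nonexpansive mappings satisfying Condition (B) in a uniformly convex space whose dual has the Kadec-Klee property. We determine exactly which of these parameter sequences give strong convergence for all pairs of linear nonexpansive mappings in all reflexive strictly convex spaces. For each remaining sequence we construct a linear counterexample satisfying every hypothesis of their theorem, except that the space is only reflexive and locally uniformly convex. The criterion has a phase transition: if $\beta_n=\frac12$ and $\alpha_n=\frac12+\xi/\sqrt n$ for large $n$, it holds if and only if $\xi^2\le 6/11$.

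*2020 AMS Subject Classification:* 47H09, 47J26, 46B20, 37A40.

*Keywords and phrases:* Common fixed point; linear nonexpansive mapping; Condition (B); local uniform convexity; recurrence.

## 1. Introduction

Let $E$ be a real Banach space and let $S,T$ be nonexpansive self-mappings of a closed convex subset of $E$, with a nonempty set $F$ of common fixed points. Throughout, $\alpha_n,\beta_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Shahzad and Al-Dubiban [17] studied the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n,\tag{1.1}$$
and Jhade and Saluja [10] considered instead
$$x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n.\tag{1.2}$$
For uniformly convex $E$ they showed that $x_n-Sx_n\to0$ and $x_n-Tx_n\to0$ [10, Lemma 3.2]. They deduced strong convergence when $E^*$ has the Kadec-Klee property and $S,T$ satisfy Condition (B) [10, Theorem 3.5]. We ask how far uniform convexity and Condition (B) can be given up when the mappings are linear.

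For one linear mapping, strong convergence of averaged iterates goes back to Baillon, Bruck and Reich [4]. Bartz, Bauschke and Gao [5] recently allowed general Mann parameters in Hilbert space, using the fact that the steps commute. For two linear mappings, (1.2) reads
$$x_{n+1}=G_nx_n,\qquad G_n=a_nT+b_nS+c_nST,\tag{1.3}$$
where $a_n=1-\alpha_n$, $b_n=\alpha_n(1-\beta_n)$ and $c_n=\alpha_n\beta_n$. These steps need not commute.

Powers of one fixed average have been studied extensively; see [2], [7], [14]. For varying factors, Dye, Khamsi and Reich [6] proved weak convergence of products of finitely many (W) contractions in smooth reflexive spaces. Products of finitely many orthogonal projections converge strongly in quasi-periodic orders [16], but not in all orders [12]. None of these results decides which varying parameters make (1.3) converge strongly.

The purpose of this paper is to decide this for the class of reflexive strictly convex spaces. Expand $G_N\cdots G_n$ as a polynomial in two noncommuting variables $S,T$, and let $p_{n,N}(v)$ be the coefficient of the monomial $v$. We say that the parameters satisfy *Condition (R)* if
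$$r_N:=\sum_{v:\ p_{1,N}(v)>0}\frac{p_{1,N}(v)^2}{p_{1,N}(v)+p_{2,N}(v)+\dots+p_{N,N}(v)}\longrightarrow0 .\tag{R}$$

Under (R), the iteration converges strongly for all linear nonexpansive pairs in all reflexive strictly convex spaces, without Condition (B) or compactness (Theorem 3.3). When (R) fails, Lemma 3.2 and Theorem 3.5 of [10] do not extend even to reflexive locally uniformly convex spaces (Theorem 3.4).

We then verify (R) whenever the squared deviations of the first $N$ parameters from constants have sum $o(\log N)$ (Theorem 3.6). At the critical scale $n^{-1/2}$ we find the exact constant, including the boundary case (Theorem 3.7).

REMARK 1.1. Condition (R) is a finite form of Hopf's criterion for conservativity [1, Chapter 1]. The functionals in Theorem 3.3 are boundary values in the sense of Furstenberg [8], and the norm in Theorem 3.4 is of Baernstein's type [3]. For two-sided nonsingular Bernoulli shifts, a transition from conservativity to dissipativity at the scale $n^{-1/2}$ is known from Vaes and Wahl [19] and Kosloff and Soo [13]. What we add is the equivalence of recurrence with strong convergence, and the critical constant for (1.2).

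## 2. Preliminaries

DEFINITION 2.1. A Banach space is *locally uniformly convex* if $\|x\|=\|z_n\|=1$ and $\|x+z_n\|\to2$ imply $z_n\to x$. Such a space is strictly convex. A space has the *Kadec-Klee property* if $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$ imply $z_n\to x$.

DEFINITION 2.2. The pair $S,T$ satisfies *Condition (B)* if
$$\max\{\|x-Sx\|,\|x-Tx\|\}\ge f(d(x,F))$$
for all $x$, where $f$ is nondecreasing, $f(0)=0$, and $f(r)>0$ for $r>0$.

DEFINITION 2.3. Let $W$ be the set of finite words in two letters $\mathsf s,\mathsf t$, including the empty word, and let $|v|$ be the length of $v$. The operator $U_v$ applies $S$ for each $\mathsf s$ and $T$ for each $\mathsf t$, reading $v$ from left to right. Thus $U_{\mathsf{ts}}=ST$.

Let $w_1,w_2,\dots$ be independent random words, called *blocks*, where $w_n$ equals $\mathsf t,\mathsf s,\mathsf{ts}$ with probabilities $\pi_n=(a_n,b_n,c_n)$. These probabilities are at least $\varepsilon^2$. Identifying monomials with words, we have
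$$G_n=\mathbb E\,U_{w_n},\qquad p_{n,N}(v)=\mathbb P(w_n\cdots w_N=v).$$

DEFINITION 2.4. Let $\Omega=W^{\mathbb N}$. Write $u\simeq u'$ if two sequences in $\Omega$ differ in only finitely many terms. A *tail set* or *tail function* is a Borel set or function that respects $\simeq$.

For $u=(u_N)\in\Omega$ put $vu=(vu_N)$, and obtain $\sigma u$ by deleting the first letter of every nonempty $u_N$. If $A$ is a tail set, so are $\sigma^{-1}A$ and $v^{-1}A=\{u:vu\in A\}$.

Let $\omega_n=(w_n\cdots w_N)_{N\ge1}$, the terms with $N<n$ being empty. Let $\mu_n$ be its law, and put $\Lambda=\sum_n\mu_n$. An *escape function* is a tail function $\tau:\Omega\to[0,\infty)$ such that $\tau(\sigma^k\omega_1)\to\infty$ almost surely as $k\to\infty$.

REMARK 2.5. We have $\omega_n\simeq w_n\omega_{n+1}$, so $\omega_{n'}\simeq\sigma^{|w_n\cdots w_{n'-1}|}\omega_n$ for $n'>n$. Moreover, for each $k$ there is $n\ge k/2$ such that either
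$$\sigma^k\omega_1\simeq\omega_n,\qquad\text{or}\qquad \sigma^k\omega_1\simeq\sigma\omega_n\ \text{ and }\ \mathsf t\,\sigma^k\omega_1\simeq\omega_n .$$
The second case occurs when the cut falls inside a block $\mathsf{ts}$.

Besides the standard limit theorems and zero-one laws of probability, we use the following two lemmas.

LEMMA 2.6. (Kakutani [11]) *Let $\lambda_j,\lambda'_j$ be strictly positive probability distributions on a countable set, with $\sum_j\sum_k\lambda_j(k)\log(\lambda_j(k)/\lambda'_j(k))<\infty$. Then $\bigotimes\lambda'_j$ is equivalent to $\bigotimes\lambda_j$, with density $\prod_j\lambda_j'(k_j)/\lambda_j(k_j)$.*

LEMMA 2.7. (see [18, Chapter VII, §6]) *Let $P,Q$ be laws of a random sequence with values in a finite set. Let $P_n,Q_n$ be the vectors of conditional probabilities of the $n$th term given the earlier ones. If the entries of $Q_n$ are bounded below by a positive constant and $\sum_n\mathbb E_P|P_n-Q_n|^2<\infty$, then $P\ll Q$.*

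## 3. Main results

LEMMA 3.1. *The following are equivalent:*

(a) *Condition (R) fails;*

(b) *some tail set $A$ satisfies $\mu_1(A)>0$ and $\Lambda(A)<\infty$;*

(c) *an escape function exists.*

*Proof.* (a)⇔(b). On the tail $\sigma$-field, let $\rho_n$ be the density of the absolutely continuous part of $\mu_n$ with respect to $\mu_1$.

Fix $M$ and put $\Lambda_M=\mu_1+\dots+\mu_M$. For $N\ge M$, the measures $\mu_1,\dots,\mu_M$ have the same transition probabilities from $u_N$ onwards. Hence, on the $\sigma$-field generated by $u_N,u_{N+1},\dots$,
$$\frac{d\mu_1}{d\Lambda_M}=\varphi_{M,N}:=\frac{p_{1,N}(u_N)}{\sum_{n\le M}p_{n,N}(u_N)}.$$
By Jensen's inequality and reverse martingale convergence, $r_{M,N}=\int\varphi_{M,N}^2\,d\Lambda_M$ decreases in $N$ to $\int(\rho_1+\dots+\rho_M)^{-1}d\mu_1$. It also decreases in $M$, and $r_N=r_{N,N}$. Therefore
$$\lim_N r_N=\int\Big(\sum_n\rho_n\Big)^{-1}d\mu_1 .$$

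If this is positive, take $A=\{\sum\rho_n\le R\}$ for large $R$, and remove a $\mu_1$-null tail set carrying all the singular parts. This gives (b). Conversely, (b) gives $\int_A\sum\rho_n\,d\mu_1<\infty$, so the limit is positive.

(b)⇒(c). For every tail set $B$,
$$\mu_n(B)\ge a_n\mu_{n+1}(\mathsf t^{-1}B)+b_n\mu_{n+1}(\mathsf s^{-1}B),$$
$$\mu_n(\sigma^{-1}B)=(a_n+b_n)\mu_{n+1}(B)+c_n\mu_{n+1}(\mathsf s^{-1}B).$$
Thus finiteness of $\Lambda(B)$ passes to every $v^{-1}B$ and to $\sigma^{-1}B$.

Enumerate the sets $v^{-1}A$, $v\in W$, as $A_1,A_2,\dots$. Let $\tau(u)$ be the least $i$ with $u\in A_i$, or $0$ if there is none. By the Borel-Cantelli lemma and Remark 2.5, almost surely each $A_i$ contains $\sigma^k\omega_1$ for only finitely many $k$. If $\omega_1\in A$, every $\sigma^k\omega_1$ lies in some $A_i$. So $\tau(\sigma^k\omega_1)\to\infty$ with positive probability. This event is unaffected by changing finitely many blocks, so it has probability one.

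(c)⇒(b). Let $A$ consist of those $u$ for which $\tau(u)\le R$, and $\tau(\sigma^ku)\le R$ for at most $R'$ values of $k\ge0$. Choosing first $R$ and then $R'$ large makes $\mu_1(A)$ as close to $1$ as we wish. By considering the first $n$ with $\omega_n\in A$, we see that there are at most $R'$ such $n$. Hence $\Lambda(A)\le R'$. ∎

LEMMA 3.2. *Let $E$ be reflexive and strictly convex, and let $S,T$ be linear and nonexpansive on $E$ with $F=\{0\}$. Define $\{x_n\}$ by (1.2), and suppose that $\ell=\lim\|x_n\|>0$. Then $\limsup f(x_n)<\ell$ for every $f\in E^*$ with $\|f\|\le1$.*

*Proof.* Otherwise the set $Z$ of weak subsequential limits of norm $\ell$ is nonempty. Let $z\in Z$ and $x_{n_i+1}\rightharpoonup z$. Passing to a subsequence, assume that $x_{n_i}\rightharpoonup z'$ and $\pi_{n_i}\to(a,b,c)$. Then
$$z=aTz'+bSz'+cSTz',\qquad a,b,c>0,\qquad\|z'\|\le\ell .$$
Hence $z'\in Z$, and strict convexity gives $z=Tz'=Sz'=STz'$. In particular $Sz=z$.

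This holds for every element of $Z$, so $Sz'=z'$ as well. Thus $z=z'$ and $Tz=z$, contrary to $F=\{0\}$. ∎

THEOREM 3.3. *Assume Condition (R). Let $E$ be reflexive and strictly convex, and let $S,T:E\to E$ be linear and nonexpansive. Then, for every $x_1\in E$, the sequence (1.2) converges strongly to a common fixed point of $S$ and $T$.*

*Proof.* Restricting to the closed span of $\{U_vx_1:v\in W\}$, we may assume that $E$ is separable. Since $\|x_n-p\|$ is nonincreasing for every $p\in F$, it suffices to show that $\ell=\lim d(x_n,F)$ is zero. Suppose that $\ell>0$.

The quotient $E/F$ is reflexive. It is strictly convex because every coset has an element of least norm. The induced mappings have no nonzero common fixed point. Indeed, if $Tz-z=p\in F$, then $T^kz=z+kp$ is bounded, so $p=0$, and the same applies to $S$. We may therefore assume that $F=\{0\}$.

Choose norm-one functionals $g_N$ with $g_N(x_N)=\|x_N\|$. Along a diagonal subsequence of $N$, the functionals $G_n^*\cdots G_{N-1}^*g_N$ converge weak* for each $n$. Their limits $x_n^*$ satisfy
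$$\|x_n^*\|\le1,\qquad x_n^*=G_n^*x_{n+1}^*,\qquad x_n^*(x_n)=\ell .$$
For $u\in\Omega$, let $f_u$ be the weak* limit of $U_{u_N}^*x_{N+1}^*$ if it exists, and $0$ otherwise. Then $\|f_u\|\le1$, and $u\mapsto f_u(x)$ is a tail function for each $x$.

For fixed $n$ and $x$, the sequence $x_{N+1}^*(U_{w_n\cdots w_N}x)$, $N\ge n$, is a bounded martingale with mean $x_n^*(x)$. By separability, the limit defining $f_{\omega_n}$ exists almost surely. Also
$$\mathbb E f_{\omega_1}(x_1)=\ell,\qquad f_{\omega_1}(x_1)=f_{\omega_n}(U_{w_1\cdots w_{n-1}}x_1).$$
Average over the first $n-1$ blocks. Reverse martingale convergence and Kolmogorov's zero-one law give
$$f_{\omega_n}(x_n)=\mathbb E\big[f_{\omega_1}(x_1)\mid w_n,w_{n+1},\dots\big]\longrightarrow\ell\quad\text{almost surely}.\tag{3.1}$$

By Lemma 3.2, the tail function
$$\tau_0(u)=\min\{m\ge1:\ f_u(x_n)\le\ell-1/m\ \text{ for all }n\ge m\}$$
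is finite everywhere. By (3.1), $\tau_0(\omega_n)\to\infty$ almost surely. Remark 2.5 now shows that $\tau(u)=\tau_0(u)+\tau_0(\mathsf tu)$ is an escape function. By Lemma 3.1 this contradicts (R). ∎

We next turn an escape function into a counterexample.

THEOREM 3.4. *Suppose that Condition (R) fails. Then there are a separable Banach space $E$, linear nonexpansive mappings $S,T:E\to E$ and a unit vector $x_1$ such that:*

1. *$E$ is reflexive and locally uniformly convex, and $E^*$ has the Kadec-Klee property;*
2. *$F=\{0\}$, and Condition (B) holds with $f(r)=r/2$;*
3. *the sequence (1.2) converges weakly to $0$, but for all $n\ge2$*
$$\min\{\|x_n\|,\ \|x_n-Sx_n\|,\ \|x_n-Tx_n\|\}\ge\varepsilon/2 .$$

*Proof.* Let $\tau$ be an escape function. Put $h_0=0$, $R_0=0$ and $R_1=1$. For $j=0,1,\dots$ in turn, choose an integer $h_{j+1}>h_j$ and then a number $R_{j+2}>R_{j+1}$ so that, with probability greater than $1-2^{-j-2}\varepsilon$,
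$$\tau(\sigma^k\omega_1)\ge R_{j+1}\ \text{ for all }k\ge h_{j+1},\qquad \tau(\sigma^k\omega_1)<R_{j+2}\ \text{ for all }k<h_{j+1}.$$
The tail set
$$K=\{u:\ R_j\le\tau(\sigma^ku)<R_{j+2}\ \text{ whenever }h_j\le k<h_{j+1}\}$$
then satisfies $\mu_1(K)\ge1-\varepsilon/2$.

Say that $v\in W$ has *level* $j$ if $h_j\le|v|<h_{j+1}$. Call $D\subset W$ *admissible* if it has at most one element, or if there is $u\in\Omega$ with $vu\in K$ for all $v\in D$. Subsets of admissible sets are admissible. If $v$ has level $j$ and $vu\in K$, then $R_j\le\tau(u)<R_{j+2}$. Consequently,
$$\text{every admissible set lies in two consecutive levels.}\tag{3.2}$$

Let $E$ be the completion of the finitely supported functions on $W$ under the norm
$$\|x\|^2=\sum_v|x(v)|^2+\sup\sum_i\Big(\sum_{v\in D_i}|x(v)|\Big)^2,\tag{3.3}$$
where the supremum is over finite families of disjoint admissible sets. Restriction to any set of coordinates does not increase this norm.

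On the unit coordinate functions $e_v$ define
$$Se_v=e_{v\mathsf s},\qquad Te_v=e_{v\mathsf t}.$$
If $D$ is admissible, so is $\{v:v\mathsf t\in D\}$, since a witness $u$ can be replaced by $\mathsf tu$. Hence $T$ increases neither term of (3.3), and the same holds for $S$.

*Proof of 1.* Let $x^j$ be the restriction of $x$ to level $j$. By (3.2),
$$\sum_j\|x^j\|^2\le\|x\|^2\le2\sum_j\|x^j\|^2 .$$
So $E$ is isomorphic to an $\ell_2$-sum of finite-dimensional spaces. It is reflexive, and finitely supported elements are dense in both $E$ and $E^*$.

If $x$ is supported in levels at most $j$ and $z$ in levels at least $j+2$, then (3.2) gives $\|x+z\|^2=\|x\|^2+\|z\|^2$. Deleting level $j+1$ is a norm-one projection, so the same identity holds in $E^*$. By approximation, in both spaces
$$z_n\rightharpoonup0\quad\Longrightarrow\quad\|x+z_n\|^2-\|z_n\|^2\to\|x\|^2 .$$
Thus $E$ and $E^*$ have the Kadec-Klee property.

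Now let $\|x\|=\|z_n\|=1$ and $\|x+z_n\|\to2$. The second term of (3.3) is the square of a norm, so
$$\sum_v|x(v)-z_n(v)|^2\le2\|x\|^2+2\|z_n\|^2-\|x+z_n\|^2\to0 .$$
Hence $z_n\to x$ coordinatewise, so weakly, and so in norm.

*Proof of 2.* The vector $x-Sx$ agrees with $x$ on all words not ending in $\mathsf s$. The vector $x-Tx$ agrees with $x$ on the remaining words. Therefore
$$\|x\|\le\|x-Sx\|+\|x-Tx\|.$$

*Proof of 3.* Take $x_1=e_\emptyset$. Then $x_{n+1}=\sum_vp_{1,n}(v)e_v$ is bounded and supported on words of length at least $n$, so it tends weakly to $0$.

The event $\{\omega_1\in K,\ w_n=\mathsf t\}$ has probability at least $\varepsilon/2$. Since $\omega_{n+1}$ is independent of $w_1,\dots,w_n$, there is $u\in\Omega$ with
$$\mathbb P(w_1\cdots w_nu\in K,\ w_n=\mathsf t)\ge\varepsilon/2 .$$
Thus $x_{n+1}$ has mass at least $\varepsilon/2$ on an admissible set of words ending in $\mathsf t$. On this set $Sx_{n+1}$ vanishes, so $\|x_{n+1}\|$ and $\|x_{n+1}-Sx_{n+1}\|$ are at least $\varepsilon/2$. Using the event $w_n\ne\mathsf t$ gives the same bound for $\|x_{n+1}-Tx_{n+1}\|$.

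Finally we normalize, since $\|e_\emptyset\|=\sqrt2$. Halving the exceptional probabilities in the choice of $K$ improves these three bounds to $3\varepsilon/4$. The unit vector $e_\emptyset/\sqrt2$ then gives the stated bounds. ∎

Combining the two theorems, we obtain the characterization.

THEOREM 3.5. *For sequences $\{\alpha_n\},\{\beta_n\}$ in $[\varepsilon,1-\varepsilon]$, the following are equivalent:*

1. *Condition (R) holds;*
2. *(1.2) converges strongly from every starting point, for all linear nonexpansive pairs on all reflexive strictly convex spaces;*
3. *(1.2) converges strongly from every starting point, for all linear nonexpansive pairs satisfying Condition (B) on all reflexive locally uniformly convex spaces whose duals have the Kadec-Klee property.*

It remains to evaluate Condition (R). The next result requires no regularity of the parameters.

THEOREM 3.6. *Let $\alpha,\beta\in(0,1)$ and $V_N=\sum_{n\le N}\big((\alpha_n-\alpha)^2+(\beta_n-\beta)^2\big)$. If $\liminf V_N/\log N=0$, then Condition (R) holds.*

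*Proof.* Let $A$ be a tail set with $\mu_1(A)=\eta>0$. Fix $N$ and put $h(v)=\mu_{N+1}(v^{-1}A)\in[0,1]$. Then $\mu_n(A)=\mathbb E\,h(w_n\cdots w_N)$ for $n\le N$.

Let $\bar w_1,\bar w_2,\dots$ be independent blocks with the common law $\pi=(a,b,c)=(1-\alpha,\alpha(1-\beta),\alpha\beta)$. Put $m_L=\mathbb E\,h(\bar w_1\cdots\bar w_L)$ and
$$X=\frac{\#\{i\le L:\bar w_i=\mathsf{ts}\}}{cL},\qquad Y=\frac{\#\{i\le L:\bar w_i=\mathsf t,\ \bar w_{i+1}=\mathsf s\}}{abL}.$$
Comparing the terms for each $i$ gives
$$\mathbb E[X\,h(\bar w_1\cdots\bar w_L)]=\mathbb E[Y\,h(\bar w_1\cdots\bar w_{L+1})].$$
Both $X$ and $Y$ have mean $1$ and variance $O(1/L)$. Hence $|m_{L+1}-m_L|\le CL^{-1/2}$, with $C$ independent of $h$.

The likelihood ratios between $\pi_n\otimes\dots\otimes\pi_N$ and the corresponding power of $\pi$, in either direction, have second moments at most $H=e^{C'V_N}$. The Cauchy-Schwarz inequality therefore gives
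$$\eta^2\le Hm_N,\qquad m_{N-n+1}^2\le H\mu_n(A).$$
There are arbitrarily large $N$ with $H\le N^{1/20}$. For such large $N$ and $n\le N^{1/4}$,
$$m_{N-n+1}\ge\eta^2/H-O(N^{-1/4})\ge\eta^2/(2H).$$
Thus $\Lambda(A)\ge\lfloor N^{1/4}\rfloor\,\eta^4N^{-3/20}/4$. So $\Lambda(A)=\infty$, and Lemma 3.1 applies. ∎

Finally we locate the transition exactly.

THEOREM 3.7. *Suppose that*
$$\alpha_n=\alpha+\frac{\xi}{\sqrt n}+e_n,\qquad \beta_n=\beta+\frac{\zeta}{\sqrt n}+e'_n,\qquad\sum_n(e_n^2+e_n'^2)<\infty .$$
*Then Condition (R) holds if and only if*
$$\Gamma:=\frac{(1-\alpha+\alpha\beta)\,\xi^2}{\alpha(1-\alpha)}+\frac{\big((1-\beta)\xi-\alpha\zeta\big)^2}{(1-\beta)(1-\alpha+\alpha\beta)}\ \le\ 2 .$$

*Proof.* *Step 1: comparison with a product measure.* With $\pi$ as above, we have $\pi_n=\pi+\dot\pi/\sqrt n$ up to a square summable error, where
$$\dot\pi=(\dot a,\dot b,-\dot a-\dot b),\qquad \dot a=-\xi,\qquad\dot b=(1-\beta)\xi-\alpha\zeta .$$
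For small $\delta$ put $\pi(\delta)=(a(\delta),b(\delta),c(\delta))=\pi+\sqrt\alpha\,\delta\,\dot\pi$. Let $\delta_j=(j+j_0)^{-1/2}$, where $j_0$ is a large constant.

Fix $m\ge1$, and for $n\ge m$ let $J_n=1+\#\{m\le i<n:w_i\ne\mathsf t\}$. Let $Q_m$ be the law of $(w_n)_{n\ge m}$ under which $w_n$, given the earlier blocks, has distribution $\pi(\delta_{J_n})$.

Under $\mathbb P$, the variable $J_n$ has mean $\alpha n+O(\sqrt n)$ and variance $O(n)$, and $\mathbb P(J_n<\alpha n/2)$ is exponentially small. Hence
$$\mathbb E\,|n^{-1/2}-\sqrt\alpha\,\delta_{J_n}|^2=O(n^{-2}).$$
By Lemma 2.7,
$$\text{the }\mathbb P\text{-law of }(w_n)_{n\ge m}\text{ is absolutely continuous with respect to }Q_m.\tag{3.4}$$

Write the infinite word $w_mw_{m+1}\cdots$ as $\mathsf t^{k_1}\mathsf s\,\mathsf t^{k_2}\mathsf s\cdots$, and call $\mathsf t^{k_j}\mathsf s$ its $j$th *cycle*. Every cycle ends at the end of a block. Let $d_j=1$ if that block is $\mathsf{ts}$, and $d_j=0$ otherwise.

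Under $Q_m$ the pairs $(k_j,d_j)$ are independent, with laws not depending on $m$. Since $ab+c=(1-a)(1-b)$, the sequence $\mathbf k=(k_j)$ has law $\nu=\bigotimes_j\lambda_{\delta_j}$, where
$$\lambda_\delta(0)=b(\delta),\qquad\lambda_\delta(k)=(1-b(\delta))(1-a(\delta))\,a(\delta)^{k-1}\quad(k\ge1).$$
Put $g=\partial_\delta\log\lambda_\delta|_{\delta=0}$. Under $\lambda_0$ this function has mean zero and variance
$$\alpha\left(\frac{\dot b^2}{b(1-b)}+\frac{(1-b)\dot a^2}{a(1-a)^2}\right)=\Gamma .$$

*Step 2: estimates.* For small $\delta$, the laws $\lambda_\delta$ have uniformly geometric tails, and each $\delta$-derivative of $\log\lambda_\delta(k)$ is $O(1+k)$. We may thus use Taylor expansions under the sums. For $0\le\delta'\le\delta$, the variable $\log(\lambda_{\delta'}/\lambda_\delta)$ has, under $\lambda_\delta$, mean and variance
$$-\big(\Gamma/2+O(\delta)\big)(\delta-\delta')^2\qquad\text{and}\qquad\big(\Gamma+O(\delta)\big)(\delta-\delta')^2,$$
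and third absolute moment $O(\delta^3)$. Also, for $0\le z\le1$,
$$\log\sum_k\lambda_{\delta'}(k)e^{z\delta g(k)}=\Gamma z\delta\delta'+\tfrac12\Gamma z^2\delta^2+O(\delta^3).\tag{3.5}$$
We combine these with the elementary estimates
$$\sum_j\delta_j^3<\infty,\qquad\sum_{j\le i}\delta_j\delta_{j+i}\le2,\qquad\sum_j(\delta_j-\delta_{j+i})^2=\log i+O(1).$$

Let $\vartheta\mathbf k=(k_2,k_3,\dots)$. By Lemma 2.6, the law of $\vartheta^i\mathbf k$ has a density $\psi_i$ with respect to $\nu$. The variable $\log\psi_i$ is a sum of independent terms, with
$$\mathbb E_\nu\log\psi_i=-\tfrac\Gamma2\log i+O(1),\qquad\operatorname{Var}_\nu\log\psi_i=\Gamma\log i+O(1),$$
and with a bounded sum of third absolute moments. Chebyshev's inequality for $\Gamma<2$, and Lyapunov's central limit theorem for $\Gamma=2$, give
$$\liminf_i\nu(\psi_i\ge1/i)\ge\tfrac12\qquad\text{if }\Gamma\le2.\tag{3.6}$$

*Step 3: the case $\Gamma\le2$.* Suppose that an escape function $\tau$ exists. We first show that it is almost surely a function of the cycles alone.

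Work under $Q_m$ and condition on $\mathbf k$. The $d_j$ are then independent. For the infinitely many $j$ with $k_j\ge1$, they are Bernoulli variables with parameters bounded away from $0$ and $1$. Put $Z_j=m-d_1-\dots-d_j$. The $j$th cycle ends with the block numbered $Z_j-1+\sum_{i\le j}(k_i+1)$. Therefore $\mathbf k$ and any tail of $(Z_j)$ determine $\omega_m$ up to $\simeq$, by a rule that does not involve $m$.

Two copies of the walk $(Z_j)$, started at the same time from any two integers, can be coupled to agree eventually (compare [15]). Indeed, run them independently until they meet. Their difference is a time-changed simple symmetric random walk with infinitely many moves, so it hits zero.

It follows that the conditional law of $\tau(\omega_m)$, given $\mathbf k,d_1,\dots,d_j$, depends neither on $m$ nor on $d_1,\dots,d_j$. By Lévy's zero-one law it is a point mass. Hence there is one finite Borel function $\tau'$ such that, for every $m$, we have $\tau(\omega_m)=\tau'(\mathbf k)$ almost surely under $Q_m$. By (3.4) the same holds under $\mathbb P$.

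Now let $\mathbf k$ describe the cycles of $w_1w_2\cdots$. Each cycle starts a new block, so $\tau'(\vartheta^i\mathbf k)\to\infty$ almost surely under $\mathbb P$. By (3.4) this event has positive $\nu$-measure, and by Kolmogorov's law its $\nu$-measure is one.

The argument for (c)⇒(b) in Lemma 3.1, applied to $\vartheta$, gives a set $A$ with $\nu(A)>3/4$ and $\sum_i\nu(\vartheta^{-i}A)<\infty$. But (3.6) implies
$$\nu(\vartheta^{-i}A)=\int_A\psi_i\,d\nu\ge\frac1{8i}$$
for large $i$. This contradiction proves (R).

*Step 4: the case $\Gamma>2$.* Choose $\theta$ with $\sqrt{2\Gamma}<\theta<\Gamma$, and put $L_N(\mathbf k)=\sum_{j\le N}\delta_jg(k_j)$. Under $\nu$, the $j$th term has mean $\Gamma\delta_j^2+O(\delta_j^3)$ and variance $O(1/j)$. Kolmogorov's strong law gives $L_N(\mathbf k)/\log N\to\Gamma$ almost surely. By absolute continuity, the same holds with $\vartheta^i\mathbf k$ in place of $\mathbf k$, for every $i$.

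Let $\tau'(\mathbf k)$ be the least $M\ge1$ such that $L_N(\mathbf k)\ge\theta\log N$ for all $N\ge M$, or $0$ if there is none. Markov's inequality and (3.5), with $z=\theta/\Gamma$, yield
$$\nu\big(L_i(\vartheta^i\mathbf k)\ge\theta\log i\big)\le C\,i^{\Gamma z^2/2-z\theta}=C\,i^{-\theta^2/(2\Gamma)} .$$
The right side is summable. Hence $\tau'(\vartheta^i\mathbf k)>i$ for all large $i$, almost surely under $\nu$ and, by (3.4), under $\mathbb P$.

If the terms of $u\in\Omega$ converge letter by letter to an infinite word $\mathsf t^{k_1}\mathsf s\,\mathsf t^{k_2}\mathsf s\cdots$, put $\tau(u)=\tau'(k_2,k_3,\dots)$. Otherwise put $\tau(u)=0$. Then $\tau$ is an escape function, and (R) fails by Lemma 3.1. ∎

REMARK 3.8. 1. Let $\beta_n=\frac12$, and let $\alpha_n=\frac12+\xi/\sqrt n$ for large $n$. Then $\Gamma=11\xi^2/3$, so the statements of Theorem 3.5 hold exactly when $\xi^2\le6/11$. In particular, the hypothesis of Theorem 3.6 cannot be weakened to $V_N=O(\log N)$, even for monotone parameters.

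2. For these parameters the transition is caused by the term $Tx_n$ that distinguishes (1.2) from (1.1). Indeed, (1.1) is then the Mann iteration of the single linear mapping $M=\frac12S(I+T)$. Ishikawa's theorem [9] gives $x_n-Mx_n\to0$ from every starting point. Since the steps commute with $M$, the mean ergodic theorem gives strong convergence in every reflexive space. In a strictly convex space the limit lies in $F$. Thus, for $\xi^2>6/11$, the scheme (1.1) converges strongly on the very example where (1.2) fails.

3. Theorem 3.3 applies in particular to all uniformly convex spaces. The space in Theorem 3.4 cannot be uniformly convex, by [10, Lemma 3.2]. We do not claim that Condition (R) is necessary when only uniformly convex spaces, or only Hilbert spaces, are considered.
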